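# WITH STALE GRADIENTS, THE CONSTANT $L$ IN NESTEROV'S RATE BECOMES $\sum_i L_i\tau_i^2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nesterov's method is a discretization of a differential equation with Hessian damping. We ask how much of its speed remains when gradients are out of date. The objective is a sum of convex, $L_i$-smooth terms, and the gradient of term $i$ arrives with delay $\tau_i$. We determine the minimax rate over all randomized first order methods, for every choice of the $L_i$ and $\tau_i$. In the convex case, from initial distance one, the optimal error at time $T$ is $(1+o(1))\Lambda/T^2$, where $\Lambda=\sum_iL_i\tau_i^2$. In the strongly convex case, the optimal linear rate is exactly the root of an explicit scalar equation.

We also treat delays that are unknown and vary adversarially below the bounds $\tau_i$, when only the sum of the stale gradients is observed. A Hessian damped system with one momentum variable per delay still attains accelerated rates governed by $\Lambda$, with universal constants. One Liapunov function covers continuous and discrete time.

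## 1 INTRODUCTION

Anonymous (n.d.) derived Nesterov's method for a convex, $L$-smooth function from the system

$$\dot x=\frac2t(v-x)-\frac1{\sqrt L}\nabla f(x),\qquad \dot v=-\frac t2\nabla f(x).\tag{1st-ODE}$$

Eliminating $v$ gives the equation of Su et al. (2014), perturbed by a Hessian damping term of the kind studied by Alvarez et al. (2002). The same paper shows that the accelerated rate tolerates gradient errors with $\sum_kk|e_k|<\infty$.

That condition cannot be checked in advance when the error comes from evaluating the gradient at an earlier state. Every explicit discretization makes such an error. Incremental and asynchronous methods make a different one for each part of the objective. We therefore consider $f=\sum_{i=1}^nf_i$, where $f_i$ is convex and $L_i$-smooth and its gradient has delay $\tau_i$. Write

$$\Lambda=\sum_iL_i\tau_i^2,\qquad L_\Sigma=\sum_iL_i,\qquad \tau_*=\max_i\tau_i.$$

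We prove that the smallest worst case error that any method can reach at time $T$ is

$$f(x_T)-f^*=(1+o(1))\frac{\Lambda\,|x_0-x^*|^2}{T^2}.\tag{Rate}$$

For the strongly convex objective $f+\frac\mu2|x|^2$, the best possible decay of $|x_T-x^*|$ is $\rho^T$, where $\rho\in(0,1)$ solves

$$\sum_iL_i\,\frac{(1-\rho^{\tau_i})^2}{1-(1-\rho^{\tau_i})^2}=\mu.\tag{Rate-SC}$$

In particular, $1-\rho\sim\sqrt{\mu/\Lambda}$ as $\mu\to0$. These results, Theorems 4.3 and 4.4, concern known delays. Sections 2 and 3 show that a generalization of (1st-ODE) needs only upper bounds on the delays, and still has accelerated rates governed by $\Lambda$.

For one term and $\tau_1=1$, (Rate) is due to Kim & Fessler (2016) and Drori (2017), and (Rate-SC) to Van Scoy et al. (2018) and Drori & Taylor (2022). For one fixed delay, Arjevani et al. (2020) showed that it is optimal in order to run Nesterov's method and wait for each gradient.

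With unequal delays, waiting has the constant $\tau_*^2L_\Sigma$, while the single delay lower bound gives only $\max_\tau\tau^2\sum_{\tau_i\ge\tau}L_i$. Both can be far from the truth. If $L_i=4^{-i}$ and $\tau_i=2^i$, the first is at least $4^{n-1}$, the second is at most $4/3$, and $\Lambda=n$.

Gürbüzbalaban et al. (2026) ask whether a momentum recursion can accelerate without waiting. They find accelerated tunings for a single fixed delay, using the characteristic polynomial along Hessian eigendirections. Corollary 3.6 gives such a recursion for all smooth strongly convex functions, with delays that vary in time and from term to term. This is the setting of the incremental aggregated gradient method (Blatt et al., 2007), whose known complexity is of order $\tau_*L_\Sigma/\mu$ (Vanli et al., 2018). Tyurin & Richtárik (2023) study workers with unequal speeds under a single smoothness constant. Sliding methods exploit unequal constants through nested loops (Lan & Ouyang, 2022; Kovalev & Borodich, 2024).

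Several ingredients come from earlier work. Evaluating the gradient ahead of $x$ is the implicit Hessian damping of Alecsa et al. (2021), and Hakimi et al. (2019) used a look-ahead against staleness. Lucas et al. (2019) combined several momentum variables. The reflection step in Section 4 adapts the scattering transformation of Anderson & Spong (1989), which Hatanaka et al. (2018) applied to distributed optimization. Our lower bound interleaves chains of the type constructed by Drori (2017) and Drori & Taylor (2022).

## 2 AN ODE FOR STALE GRADIENTS

We work in a real Hilbert space and assume that the objective has a minimizer $x^*$. Let $D_i(a,b)=f_i(a)-f_i(b)-\langle\nabla f_i(b),a-b\rangle$. We use the inequalities (Nesterov, 2013, Theorem 2.1.5)

$$\frac1{2L_i}|\nabla f_i(a)-\nabla f_i(b)|^2\le D_i(a,b)\le\frac{L_i}2|a-b|^2.\tag{1}$$

**Definition 2.1.** Let $\alpha(t),A(t)>0$ and $\chi\in\{0,1\}$. Put $\beta=(16\sum_iL_i\tau_i)^{-1}$ and $\bar v=16\beta\sum_iL_i\tau_iv_i$. Starting from $x(t_0)=v_i(t_0)=x_0$, consider

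$$\begin{cases}\dot x=\alpha(w-x),\\[2pt] \dot v_i=\dfrac1{\tau_i}(w-v_i)+\chi\alpha(x-v_i),\end{cases}\qquad w=\bar v-\beta\alpha A\,g.\tag{D-ODE}$$

The system is driven by the sum of stale gradients

$$g(t)=\sum_i\nabla f_i\big(y_i(\sigma_i(t))\big),\qquad y_i=x+2\tau_i\alpha(v_i-x),$$

where the $\sigma_i$ are arbitrary measurable functions with $\max(t_0,t-\tau_i)\le\sigma_i(t)\le t$.

Solutions are understood to be locally absolutely continuous. Our estimates hold for every solution, so the $\sigma_i$ may depend on the trajectory.

### 2.1 Convex case

Take $\chi=0$ and

$$\alpha(t)=\frac2{\max(t,8\tau_*)},\qquad \dot A=\alpha A,\qquad A(t)=\frac{t^2}4\ \text{ for }t\ge8\tau_*.\tag{2}$$

Start at the possibly negative time $t_0=8\tau_*-4\tau_*\log(16\tau_*^2L_\Sigma/\Lambda)$, at which $A(t_0)=\Lambda/L_\Sigma$.

**Remark 2.2.** If every $\tau_i$ equals $1/(4\sqrt{L_\Sigma})$, the $v_i$ coincide. For $t\ge8\tau_*$ the system is then

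$$\dot x=\frac2t(v-x)-\frac1{4\sqrt{L_\Sigma}}\,g,\qquad\dot v=-\frac t2g.$$

Apart from the factor $1/4$, this is (1st-ODE) with $g$ in place of $\nabla f(x)$.

### 2.2 Strongly convex case

When $f$ is $\mu$-strongly convex, take $\chi=1$, $t_0=0$ and the constants

$$\alpha=\min\Big(\sqrt{\frac\mu{32\Lambda}},\ \frac1{4\tau_*}\Big),\qquad A=\alpha^{-2}.\tag{3}$$

The individual terms need not be strongly convex.

### 2.3 Discretization

**Definition 2.3.** Let the $\tau_i$ be positive integers and $t_k=t_0+k$. At step $k$ the method receives

$$g_k=\sum_i\nabla f_i(y_i(t_{k_i})),\qquad\max(0,k+1-\tau_i)\le k_i\le k,$$

without being told the indices $k_i$. It advances (D-ODE) from $t_k$ to $t_{k+1}$ with $g$ held at $g_k$.

With $g$ fixed the system is linear. Each step is therefore an explicit linear combination of $x$, the $v_i$ and $g_k$, with scalar coefficients that can be computed in advance. Under (3) these coefficients do not depend on $k$.

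**Lemma 2.4.** *The iterates of Definition 2.3 are the values at $t_k$ of an exact solution of* (D-ODE).

*Proof.* Set $\sigma_i(t)=t_{k_i}$ on $[t_k,t_{k+1})$. Then $0\le t-\sigma_i(t)\le\tau_i$. □

Terms with equal $\tau_i$ share the same $v_i$. Rounding the $\tau_i$ up to powers of two leaves at most $2+\log_2\tau_*$ momentum variables and multiplies $\Lambda$ by at most 4.

## 3 LIAPUNOV ANALYSIS

**Definition 3.1.** Let $d_i=w-v_i$, extended by zero before $t_0$. Define $E=A(f(x)-f^*)+V+I$, where

$$V=8\sum_iL_i\tau_i^2|v_i-x^*|^2,\qquad I=12\sum_iL_i\int_{t-\tau_i}^t(s-t+\tau_i)|d_i(s)|^2\,ds.$$

**Proposition 3.2.** *Under* (2) *or* (3)*, every solution of* (D-ODE) *satisfies, for almost every $t$,*

$$\dot E\le(\dot A-\alpha A)(f(x)-f^*)+\chi\alpha\big(8\Lambda|x-x^*|^2-V-I\big).\tag{4}$$

The proof is in Appendix A. Its idea is that $y_i$ looks ahead by twice the largest delay of term $i$. A stale query point is thus still ahead of $x$, and its gradient acts as Hessian damping with an unknown positive coefficient. The remaining error comes from the bending of the trajectory. It is absorbed by giving $v_i$ a mass proportional to $L_i\tau_i^2$.

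### 3.1 Convex case: continuous and discrete time

**Theorem 3.3.** *Under* (2)*, every solution of* (D-ODE) *satisfies*

$$f(x(t))-f^*\le\frac{34\,\Lambda\,|x_0-x^*|^2}{t^2},\qquad t\ge8\tau_*.$$

*The same bound holds for the iterates of Definition 2.3.*

*Proof.* By (4), $E$ is nonincreasing. Since $A(t_0)=\Lambda/L_\Sigma$, we have $E(t_0)\le(\frac12+8)\Lambda|x_0-x^*|^2$. Divide by $A(t)=t^2/4$. Lemma 2.4 gives the discrete statement. □

### 3.2 Strongly convex case: continuous and discrete time

**Theorem 3.4.** *Let $f$ be $\mu$-strongly convex. Under* (3)*, every solution of* (D-ODE) *satisfies*

$$f(x(t))-f^*\le\tfrac32e^{-\alpha t/2}\,(f(x_0)-f^*).$$

*The same bound holds for the iterates of Definition 2.3.*

*Proof.* Since $A\ge32\Lambda/\mu$, strong convexity gives $8\Lambda|x-x^*|^2\le\frac A2(f(x)-f^*)$. Hence (4) implies $\dot E\le-\frac\alpha2E$. The same inequality gives $E(0)\le\frac32A(f(x_0)-f^*)$. □

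**Remark 3.5.** Theorem 3.3 is optimal up to its constant, by Theorem 4.3. The exponent in Theorem 3.4 is optimal up to a universal factor whenever $\Lambda\ge\mu\tau_*^2$, by Remark 4.5.

**Corollary 3.6.** *Let $f$ be $\mu$-strongly convex and $0<\varepsilon\le1/2$. The error is reduced by the factor $\varepsilon$ at each of the following costs.*

1. *If the component gradients are refreshed in any order and are always fewer than $\tau$ steps old, a fixed recursion in two vectors $(x,v)$ needs $O(\tau\sqrt{L_\Sigma/\mu}\log\frac1\varepsilon)$ steps.*
2. *If worker $i$ computes one gradient of $f_i$ at a time, each within time $h_i$, then time $O\big((\sqrt{\sum_iL_ih_i^2/\mu}+\max_ih_i)\log\frac1\varepsilon\big)$ suffices. No worker waits after the first round.*
3. *If every $L_i\ge\mu$, a deterministic single loop method needs $O(\sqrt{nL_i/\mu}\log\frac1\varepsilon)$ evaluations of $\nabla f_i$, simultaneously for all $i$.*

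*Proof.* Apply Theorem 3.4. In the first case take $\tau_i=\tau$. In the second, let each worker read the current $y_i$ whenever it delivers a gradient, so that $\tau_i=2h_i$ is admissible. In the third, refresh $\nabla f_i$ at the multiples of $\tau_i=L_i^{-1/2}$. Then $\Lambda=n$ and $\tau_*\le\mu^{-1/2}$. □

## 4 OPTIMAL METHODS FOR KNOWN DELAYS

**Definition 4.1.** Fix $L_i>0$ and positive integers $\tau_i$, and work in $\ell^2$ with $x_0=0$. At each time $t=0,1,\dots$, a *method* may send finitely many points to each term $i$. The values and gradients of $f_i$ at those points become available at time $t+\tau_i$. Queries, and the output $X_T$ at time $T$, are measurable functions of the available replies and a random seed.

Both of our optimal methods have the form

$$\begin{cases}g_{i,t}=\nabla f_i(y_{i,t-\tau_i}),&p_{i,t}=y_{i,t-\tau_i}-g_{i,t}/L_i,\\[2pt] u_{i,t}=a_iv_{i,t-\tau_i}-b_ig_{i,t},&x_t=\sum_j\pi_ju_{j,t},\\[2pt] v_{i,t}=x_t+r_i(x_t-u_{i,t}),\quad&y_{i,t}=c_ip_{i,t}+c_i'v_{i,t},\end{cases}\tag{Opt}$$

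where the $\pi_j$ are positive and sum to one. Each momentum variable travels with a query and takes a gradient step. On its return it is reflected, with some damping, through the average of all the returning variables.

For each choice of coefficients below, (Opt) has a particular solution with $x_t=y_{i,t}=x^*$. A hat denotes the difference between an iterate and this solution. Set

$$\delta_{i,t}=\hat x_t-\hat u_{i,t},\qquad\phi_{i,t}=D_i(z,x^*)-\frac{|\hat g_{i,t}|^2}{2L_i}\ge0,$$

where $z$ is the point at which $g_{i,t}$ was evaluated. In computations that concern a single term we omit the index $i$.

**Lemma 4.2.** *For $0\le s\le1$,*

$$\phi_t-s\phi_{t-\tau}\le\langle\hat g_t,\hat p_t-s\hat p_{t-\tau}\rangle.\tag{5}$$

*If the numbers $k_i(1+r_i)$ are proportional to the $\pi_i$, then*

$$\sum_ik_i|\hat v_{i,t}|^2=\sum_ik_i|\hat u_{i,t}|^2-\sum_ik_i(1-r_i^2)|\delta_{i,t}|^2.\tag{6}$$

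*Proof.* For two evaluation points $z,z'$, expansion and (1) give

$$\phi'-\phi-\langle\hat g,\hat p'-\hat p\rangle=D(z',z)-\frac{|g'-g|^2}{2L}\ge0.$$

Let $z$ be the point for time $t$. Take $z'$ to be the point for time $t-\tau$ with weight $s$, and $z'=x^*$ with weight $1-s$. The sum is (5).

For (6), use $|\hat x+r\delta|^2-|\hat x-\delta|^2=2(1+r)\langle\hat x,\delta\rangle-(1-r^2)|\delta|^2$ and $\sum_i\pi_i\delta_i=0$. □

### 4.1 Convex case: discrete time

**Theorem 4.3.** *Let $\mathcal R_T=\inf\sup\mathbb E[f(X_T)-f^*]$. The infimum is over all methods. The supremum is over convex, $L_i$-smooth terms whose sum has a minimizer with $|x^*|\le1$. Then*

$$\lim_{T\to\infty}T^2\,\mathcal R_T=\sum_iL_i\tau_i^2.$$

The upper bound is attained by a weighted average of the iterates of (Opt), after a short initial phase. The coefficients are

$$a_i=1,\quad b_i=\frac{2t-\tau_i}{2L_i\tau_i},\quad r_i=\frac{2t-\tau_i}{2t+\tau_i},\quad c_i=1-c_i'=\frac{2t-\tau_i}{2t+3\tau_i},\quad\pi_i\propto\frac{L_i\tau_i}{2t+\tau_i}.\tag{7}$$

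We prove the upper bound in Appendix B and the lower bound in Appendix C.

### 4.2 Strongly convex case: discrete time

Now the objective is $\sum_if_i+\frac\mu2|x|^2$, with minimizer $x^*$. A sum of strongly convex terms takes this form after a quadratic is subtracted from each term. The left side of (Rate-SC) decreases from $+\infty$ to $0$ on $(0,1)$, so $\rho$ is well defined. Put

$$\theta_i=\rho^{\tau_i},\qquad\mu_i=\frac{L_i(1-\theta_i)^2}{\theta_i(2-\theta_i)},\qquad\text{so that}\quad\sum_i\mu_i=\mu.\tag{8}$$

We use (Opt) with the constant coefficients

$$a_i=\theta_i,\quad b_i=\frac{1-\theta_i}{\mu_i},\quad r_i=\frac{\theta_i}{2-\theta_i^2},\quad c_i=\theta_i^2,\quad c_i'=\frac{2(1-\theta_i)}{2-\theta_i},\quad\pi_i\propto\frac1{b_i(2-\theta_i^2)}.\tag{9}$$

For $n=1$ and $\tau_1=1$ this is the triple momentum method of Van Scoy et al. (2018).

**Theorem 4.4.** *Let $\mathcal R_T^\mu=\inf\sup\mathbb E|X_T-x^*|$. The infimum is over all methods, and the supremum is over convex, $L_i$-smooth terms with $|x^*|\le1$. There is a constant $C$, depending only on $\mu$ and the $L_i,\tau_i$, such that*

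$$\rho^T\le\mathcal R^\mu_T\le C\rho^T\qquad\text{for all }T\ge0.$$

*Proof.* The lower bound is proved in Appendix C. For the upper bound, we first exhibit the particular solution. Let $q_i=\nabla f_i(x^*)+\mu_ix^*$, so that $\sum_iq_i=0$. Set

$$p^*=\Big(1+\frac{\mu_i}L\Big)x^*-\frac qL,\qquad v^*=x^*+\frac{b\theta}2q,\qquad u^*=x^*-\frac{b(2-\theta^2)}2q.$$

Then $u^*=\theta v^*-b\nabla f_i(x^*)$, $\sum_j\pi_ju_j^*=x^*$ and $v^*=x^*+r(x^*-u^*)$. Moreover $cp^*+c'v^*=x^*$, because (8) gives $1+\mu_i/L=1/(\theta(2-\theta))$ and $c'b\theta/2=\theta^2/L$.

For $t\le\tau_*$ set $y_t=0$, $g_t=\nabla f_i(0)$, $p_t=-g_t/L$ and $v_t=-cp_t/c'$. These values are known by time $\tau_*$. Their hatted versions are $O(|x^*|)$, and $\phi_t=O(|x^*|^2)$. Run (Opt) for $t>\tau_*$. The relation $y_t=cp_t+c'v_t$ then holds at all times, so

$$\hat p_t-\theta^2\hat p_{t-\tau}=c'\hat v_{t-\tau}-\hat g_t/L.$$

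Let $\omega=Lb^2$. By (8), $\omega c'=2\theta b$. Expanding $\hat u_t=\theta\hat v_{t-\tau}-b\hat g_t$ therefore gives

$$|\hat u_t|^2=\theta^2|\hat v_{t-\tau}|^2-\omega\langle\hat g_t,\hat p_t-\theta^2\hat p_{t-\tau}\rangle.$$

By (5) with $s=\theta^2$,

$$|\hat u_t|^2+\omega\phi_t\le\rho^{2\tau}\big(|\hat v_{t-\tau}|^2+\omega\phi_{t-\tau}\big).\tag{10}$$

With $k_i=\pi_i/(1+r_i)$, define the Liapunov function

$$E_t=\sum_i\ \sum_{t-\tau_i<s\le t}\mathcal E_{i,s},\qquad\mathcal E_{i,s}=k_i\rho^{-2s}\big(|\hat v_{i,s}|^2+\omega_i\phi_{i,s}\big).$$

Since $0<r_i<1$, (6) and (10) give $\sum_i\mathcal E_{i,t}\le\sum_i\mathcal E_{i,t-\tau_i}$. That is, $E_t\le E_{t-1}$ for $t>\tau_*$. Finally, $\pi_i\le2k_i$ and (10) give

$$|x_t-x^*|^2\le\sum_i\pi_i|\hat u_{i,t}|^2\le2\rho^{2t}\sum_i\mathcal E_{i,t-\tau_i}\le2\rho^{2t}E_{\tau_*},$$

and $E_{\tau_*}=O(|x^*|^2)$. Output $x_T$ if $T>\tau_*$, and $0$ otherwise. □

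**Remark 4.5.** Write $\rho=e^{-s}$. Then $\mu_i/L_i\ge(1-\theta_i)^2/(2\theta_i)=2\sinh^2(s\tau_i/2)\ge s^2\tau_i^2/2$. Summing gives $\rho\ge\exp(-\sqrt{2\mu/\Lambda})$. To compare with Theorem 3.4, treat $\frac\mu2|x|^2$ as one more term with delay 1. This replaces $\Lambda$ by $\Lambda+\mu$.

## REFERENCES

C. D. Alecsa, S. C. László, and T. Pinţa. An extension of the second order dynamical system that models Nesterov's convex gradient method. *Applied Mathematics & Optimization*, 84, 2021.

F. Alvarez, H. Attouch, J. Bolte, and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *Journal de Mathématiques Pures et Appliquées*, 81, 2002.

R. J. Anderson and M. W. Spong. Bilateral control of teleoperators with time delay. *IEEE Transactions on Automatic Control*, 34, 1989.

Anonymous. Nesterov's method is the discretization of a differential equation with Hessian damping. Manuscript under double-blind review, n.d.

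Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In *Algorithmic Learning Theory*, 2020.

D. Blatt, A. O. Hero, and H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization*, 18, 2007.

Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39, 2017.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

I. Hakimi, S. Barkai, M. Gabel, and A. Schuster. Taming momentum in a distributed asynchronous environment. arXiv preprint, 2019.

T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Transactions on Automatic Control*, 63, 2018.

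D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159, 2016.

D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms. arXiv preprint, 2024.

G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 82, 2022.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. In *International Conference on Learning Representations*, 2019.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2013.

W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. In *Advances in Neural Information Processing Systems*, 2014.

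A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In *Advances in Neural Information Processing Systems*, 2023.

B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2, 2018.

N. D. Vanli, M. Gürbüzbalaban, and A. Ozdaglar. Global convergence rate of proximal incremental aggregated gradient methods. *SIAM Journal on Optimization*, 28, 2018.

## A PROOF OF PROPOSITION 3.2

Write $J_i(t)=\int_{t-\tau_i}^t|d_i|^2$. Under both (2) and (3), $\alpha$ is nonincreasing, $4\tau_*\alpha\le1$ and $\alpha^2A\le1$.

**Lemma A.1.** *Fix $i$ and $t$, and let $\sigma=\sigma_i(t)$. There are $\lambda\in(0,1]$ and a vector $e$ such that*

$$y_i(\sigma)=x(t)+\lambda(w(t)-x(t))-e,\qquad\frac{|e|^2}{2\lambda}\le\alpha(\sigma)\big(2\tau_i|d_i(t)|^2+9J_i(t)\big).$$

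*Proof.* Omit the index $i$. On $[\sigma,t]$ solve

$$\dot\lambda=-\alpha\big(1-(1+\chi)\lambda\big),\qquad\lambda(\sigma)=2\tau\alpha(\sigma)\le\tfrac12.$$

The quantity $1-(1+\chi)\lambda$ solves a homogeneous linear equation, so it stays nonnegative and $\lambda$ is nonincreasing. While $\lambda\ge0$ we also have $\dot\lambda\ge-\alpha(\sigma)$. Hence $\tau\alpha(\sigma)\le\lambda\le2\tau\alpha(\sigma)$ on $[\sigma,t]$.

Let $z=x+\lambda(v-x)$, so that $z(\sigma)=y(\sigma)$. By (D-ODE),

$$\dot x=\alpha(v-x)+\alpha d,\qquad\dot v=d/\tau-\chi\alpha(v-x).$$

The multiples of $v-x$ cancel in $\dot z$, leaving $\dot z=(\alpha(1-\lambda)+\lambda/\tau)\,d$. Thus $|\dot z|\le3\alpha(\sigma)|d|$.

Since $v=w-d$, the required identity holds with $\lambda=\lambda(t)$ and $e=\lambda d(t)+\int_\sigma^t\dot z$. The Cauchy–Schwarz inequality gives

$$|e|^2\le2\lambda^2|d(t)|^2+18\alpha(\sigma)^2\tau J(t).$$

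Divide by $2\lambda$ and use the bounds on $\lambda$. □

**Lemma A.2.** *If $z=x+\lambda(w-x)-e$ with $0<\lambda\le1$, then*

$$\langle\nabla f_i(z),w-x^*\rangle\ge f_i(x)-f_i(x^*)+\langle\nabla f_i(x),w-x\rangle-\frac{L_i}{2\lambda}|e|^2.$$

*Proof.* Let $\Delta=\nabla f_i(z)-\nabla f_i(x)$. By (1),

$$\lambda\langle\Delta,w-x\rangle=D_i(x,z)+D_i(z,x)+\langle\Delta,e\rangle\ge D_i(x,z)-\frac{L_i}2|e|^2.$$

As $\lambda\le1$, it follows that $\langle\Delta,w-x\rangle\ge D_i(x,z)-\frac{L_i}{2\lambda}|e|^2$. Convexity gives $\langle\nabla f_i(z),x-x^*\rangle\ge f_i(x)-f_i(x^*)-D_i(x,z)$. Add these two inequalities. □

*Proof of Proposition 3.2.* Let $\kappa=9/8$ under (2) and $\kappa=1$ under (3). Then $\alpha(\sigma_i(t))\le\kappa\alpha(t)$. Apply the two lemmas to each term, sum, and multiply by $\alpha A$. Since $\alpha(w-x)=\dot x$ and $\alpha^2A\le1$,

$$\alpha A\langle g,w-x^*\rangle\ge\alpha A(f(x)-f^*)+A\frac d{dt}f(x)-\kappa\sum_iL_i\big(2\tau_i|d_i|^2+9J_i\big).$$

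Next, $16\sum_iL_i\tau_id_i=(w-\bar v)/\beta=-\alpha Ag$. We also have $v_i-x^*=w-x^*-d_i$ and $2\langle x-v_i,v_i-x^*\rangle\le|x-x^*|^2-|v_i-x^*|^2$. Therefore

$$\dot V\le-\alpha A\langle g,w-x^*\rangle-16\sum_iL_i\tau_i|d_i|^2+\chi\alpha\big(8\Lambda|x-x^*|^2-V\big).$$

Finally, $\dot I=12\sum_iL_i(\tau_i|d_i|^2-J_i)$. When these are combined, $L_i\tau_i|d_i|^2$ has the coefficient $2\kappa-4<0$. Hence

$$\dot E\le(\dot A-\alpha A)(f(x)-f^*)+\chi\alpha\big(8\Lambda|x-x^*|^2-V\big)-(12-9\kappa)\sum_iL_iJ_i.$$

If $\chi=0$, then (4) follows from $9\kappa<12$. If $\chi=1$, it follows from $\alpha I\le12\alpha\tau_*\sum_iL_iJ_i\le3\sum_iL_iJ_i$. □

## B PROOF OF THE UPPER BOUND IN THEOREM 4.3

All $O(\cdot)$ and $o(\cdot)$ terms refer to $T\to\infty$. They may depend on the $L_i,\tau_i$, but are uniform over the instances.

**Initialization.** Write $g_i^*=\nabla f_i(x^*)$. Since $\sum_ig_i^*=0$, substitution shows that (Opt) with (7) has the particular solution

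$$p^*=x^*-\frac{g^*}L,\qquad v_t^*=x^*+\frac{2t-\tau}{4L\tau}g^*,\qquad u^*_t=x^*-\frac{2t+\tau}{4L\tau}g^*.$$

First take $\lfloor\sqrt T\rfloor$ gradient steps of size $1/L_\Sigma$ from $0$, waiting for all terms at each step. The standard estimates for gradient descent give a point $\tilde x$ with $|\tilde x-x^*|\le1$ and $\sum_iD_i(\tilde x,x^*)=f(\tilde x)-f^*=o(1)$.

Obtain the gradients at $\tilde x$ and reset the clock to $\tau_*+1$. For $\tau_*<t\le2\tau_*$ set

$$g_t=\nabla f_i(\tilde x),\qquad p_t=\tilde x-\frac{g_t}L,\qquad v_t=\frac{2t-\tau}{4L\tau}g_t,\qquad y_t=cp_t+c'v_t.$$

At these times, (1) gives $\phi_t=o(1)$, $\hat v_t=-x^*+o(1)$ and $\hat p_t=O(1)$. Run (Opt) for $t>2\tau_*$. Sums with no lower limit will start at $t=2\tau_*+1$.

**Liapunov function.** Let $A_t=t^2-\tau^2/4$. From (7),

$$\begin{aligned}A_t\hat p_t-A_{t-\tau}\hat p_{t-\tau}&=\tau(2t-\tau)\hat v_{t-\tau}-\frac{A_t}L\hat g_t\\&=\frac\tau2\big[(2t-3\tau)\hat v_{t-\tau}+(2t+\tau)\hat u_t\big].\end{aligned}\tag{11}$$

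Use (5) with $s=A_{t-\tau}/A_t$, the first line of (11), and $A_t\ge(2t-\tau)^2/4$. This gives

$$A_t\phi_t+L\tau^2|\hat u_t|^2\le A_{t-\tau}\phi_{t-\tau}+L\tau^2|\hat v_{t-\tau}|^2.\tag{12}$$

Put $\eta_t=\delta_t/(2t+\tau)$ and

$$E_S=\sum_i\frac1{\tau_i}\sum_{S-\tau_i<t\le S}\big(A_{i,t}\phi_{i,t}+L_i\tau_i^2|\hat v_{i,t}|^2\big),\qquad Q_{i,S}=8L_i\tau_i^2\sum_{t\le S}t|\eta_{i,t}|^2.$$

Identity (6) applies with $k_i=L_i\tau_i$, and $1-r^2=8t\tau/(2t+\tau)^2$. Dividing (12) by $\tau$ and summing over $i$ and $t$ yields

$$E_S+\sum_iQ_{i,S}\le E_{2\tau_*}\le\Lambda+o(1).\tag{13}$$

By (12) and (13), the sequences $\hat v_t,\hat u_t,\hat x_t,\delta_t,t\eta_t$ and $A_t\phi_t$ are $O(1)$.

**The output.** It remains to find one point that is good for all terms. Let $N$ be the largest integer for which the clock reaches $N+\lfloor\sqrt N\rfloor+\tau_*$ by the deadline. Then $N=T-o(T)$. Let $\operatorname{Av}$ denote the average over $N<S\le N+\lfloor\sqrt N\rfloor$. Shifting a bounded sequence by $O(1)$ places changes its average by $o(1)$. The output is

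$$X=\frac1W\operatorname{Av}\sum_{t\le S}2t\,x_t,\qquad W=\operatorname{Av}\sum_{t\le S}2t.$$

Fix $i$. Summing the second line of (11) and using $\frac12[(2t-\tau)\hat v_t+(2t+\tau)\hat u_t]=2t\hat x_t-4\tau t\eta_t$, we obtain

$$\frac1\tau\sum_{S-\tau<t\le S}A_t\hat p_t=\sum_{t\le S}(2t\hat x_t-4\tau t\eta_t)-\frac12\sum_{S-\tau<t\le S}(2t-\tau)\hat v_t+O(1).\tag{14}$$

Define

$$W'=\operatorname{Av}\frac1{2\tau}\sum_{S-\tau<t\le S+\tau}A_t,\qquad\bar p=\frac1{W'}\operatorname{Av}\frac1{2\tau}\sum_{S-\tau<t\le S+\tau}A_t\hat p_t.$$

Both $W$ and $W'$ equal $\operatorname{Av}(S^2+S)+O(1)$. Take the mean of (14) at $S$ and at $S+\tau$, and then apply $\operatorname{Av}$:

$$W'\bar p=W(X-x^*)+\tau N\operatorname{Av}(\hat x_S-\hat v_S)-4\tau\sum_{t\le N}t\eta_t+o(N).$$

Since $\hat v_S-\hat x_S=\delta_S+o(1)$, the vector $q=X-x^*-\bar p$ satisfies

$$W'q=\tau N\operatorname{Av}\delta_S+4\tau\sum_{t\le N}t\eta_t+o(N).$$

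Both main terms are $O(N)$, and $W'=(1+o(1))N^2$. Using $|a+b|^2\le2|a|^2+2|b|^2$ and $|\sum_{t\le N}t\eta_t|^2\le\frac{N(N+1)}2\sum_{t\le N}t|\eta_t|^2$, we get

$$\frac{LW'}2|q|^2\le L\tau^2\operatorname{Av}|\delta_S|^2+Q_{i,N}+o(1).\tag{15}$$

Now $\hat v_S-\hat u_S=2\delta_S+o(1)$, so $|\delta_S|^2\le\frac12(|\hat v_S|^2+|\hat u_S|^2)+o(1)$. Averaging (12) gives $\operatorname{Av}|\hat u_S|^2\le\operatorname{Av}|\hat v_S|^2+o(1)$. Thus (15) remains true with $|\hat v_S|^2$ in place of $|\delta_S|^2$.

The upper bound in (1), applied at the point where $g_t$ was evaluated, gives

$$D_i(x^*+\hat p_t+q,\,x^*)\le\phi_t+\frac L2|q|^2.$$

Apply Jensen's inequality with the weights that define $\bar p$, and then (15):

$$W'D_i(X,x^*)\le\operatorname{Av}\big(A_S\phi_S+L\tau^2|\hat v_S|^2\big)+Q_{i,N}+o(1).$$

Summing over $i$ and using (13),

$$N^2(f(X)-f^*)\le\operatorname{Av}E_S+\sum_iQ_{i,N}+o(1)\le\Lambda+o(1).\qquad\square$$

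## C PROOF OF THE LOWER BOUNDS

A chain is a function whose gradient reveals one new coordinate per query. We give term $i$ one chain on each residue class of the coordinates modulo $\tau_i$. A query to that term then advances by $\tau_i$ coordinates and takes time $\tau_i$. Information moves at unit speed through every term, so the terms cannot help one another.

### C.1 One chain

Let $L>0$, $\nu\ge0$ and $\xi,h\in(0,\infty)^K$, with coordinates numbered from $0$. Put $P=(1+\nu/L)\xi$ and

$$z^k=(\nu\xi_0,\dots,\nu\xi_{k-1},h_k,0,\dots,0)\quad(k<K),\qquad z^K=\nu\xi.$$

Let $Z_k=\operatorname{conv}(z^0,\dots,z^k)$ and define

$$\psi_k(x)=\max_{z\in Z_k}\Big\{\langle z,P-x\rangle-\frac{|z|^2}{2L}\Big\},\qquad\psi=\psi_K.$$

The maximizer is the projection of $L(P-x)$ on $Z_k$, and it equals $-\nabla\psi_k(x)$. So $\psi_k$ is convex and $L$-smooth. For $k<K$ it depends only on $x_0,\dots,x_k$. Since $L(P-\xi)=z^K$, we have $\nabla\psi(\xi)=-\nu\xi$.

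**Lemma C.1.** *Suppose that $h_k\ge\nu\xi_k$ for all $k$, and that*

$$(h_k-\nu\xi_k)(P_k-h_k/L)>\sum_{j>k}P_jz_j^l\qquad\text{for }0\le k<l\le K.\tag{16}$$

*Then the following holds for all sufficiently small $\varepsilon>0$. If $|x_j|\le\varepsilon$ for all $j\ge k$, then $\psi$ and $\psi_k$ have the same value and gradient at $x$.*

*Proof.* Let $z$ be the maximizer over $Z_K$. Suppose that it gives positive weight to some $z^l$ with $l>k$. Then $z^k-z^l$ is a feasible direction, and its coordinates before $k$ vanish. Since $z\ge0$ and $z_k\le h_k$, the derivative in this direction satisfies

$$\langle P-x-z/L,\,z^k-z^l\rangle\ge(h_k-\nu\xi_k)(P_k-h_k/L-\varepsilon)-\sum_{j>k}(P_j+\varepsilon)z^l_j.$$

For small $\varepsilon$ this is positive by (16), a contradiction. Hence $z\in Z_k$. □

### C.2 Interleaving the chains

Fix $M\ge T+\tau_*$, a vector $\xi\in(0,\infty)^M$ and numbers $\nu_i\ge0$. For each $i$, split $\{0,\dots,M-1\}$ into its residue classes modulo $\tau_i$. On each class place a chain $\psi$ that satisfies the hypotheses of Lemma C.1, with parameters $L_i$, $\nu_i$ and the restriction of $\xi$. Let $F_i$ be the sum of these chains. They act on disjoint coordinates, so $F_i$ is convex and $L_i$-smooth, and $\nabla F_i(\xi)=-\nu_i\xi$.

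**Lemma C.2.** *For every method and all sufficiently small $\varepsilon>0$, there are indices $j_0<\dots<j_{M-1}$ with the following property. On the instance $f_i(x)=F_i(x_{j_0},\dots,x_{j_{M-1}})$, with probability at least $1-\varepsilon$, the output satisfies $|(X_T)_{j_s}|\le\varepsilon$ for all $s\ge T$.*

*Proof.* Define $F_i^t$ by replacing each chain $\psi$ of $F_i$ by $\psi_k$, where $k$ is the position in that chain of its first index that is at least $t$. Then $F_i^t$ depends only on coordinates below $t+\tau_i$.

Consider a modified run in which a query sent to term $i$ at time $t$ is answered using $F_i^t$. In this run, the replies available at time $t$ involve only $j_0,\dots,j_{t-1}$. The points produced at time $t$ are therefore defined before $j_t$ is chosen.

These points form a finite random subset of $\ell^2$, so their coordinates tend to zero uniformly, almost surely. Choose $j_t>j_{t-1}$ so large that all their coordinates from $j_t$ onward have absolute value at most $\varepsilon$, except with probability $\varepsilon/(T+1)$. Do this for $t=0,\dots,T$, including the output at time $T$. Choose the remaining indices in any increasing order.

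With probability at least $1-\varepsilon$, none of the exceptions occurs. Lemma C.1 and induction on $t$ then show that the modified run coincides with the true run. □

### C.3 Convex case

Take $\nu_i=0$, $M=T+\tau_*$ and $\xi_s=M^{-1/2}$, so that $|\xi|=1$. In each chain of term $i$ take

$$h_k=\frac{L_i}{\sqrt M\,B_k},\qquad B_k=k+2+2\sum_{j=1}^k\frac1j.$$

Since $B_k-1\ge k+1$, we have $B_{k+1}>B_k+1+\frac1{B_k-1}=\frac{B_k^2}{B_k-1}$. Thus $B_k^{-1}(1-B_k^{-1})>B_l^{-1}$ for all $l>k$, which gives (16).

Every chain is nonnegative and vanishes at $\xi$. So $f^*=0$, and it is attained at a point of norm one.

On the event of Lemma C.2, each of the $\tau_i$ chains of term $i$ has a position $k=T/\tau_i+O(1)$ at which the output is at most $\varepsilon$. Testing the maximum with $z^k$ shows that the value of this chain is at least

$$\frac{L_i}{MB_k}\Big(1-\varepsilon\sqrt M-\frac1{2B_k}\Big).$$

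Take $\varepsilon\le1/M$. Since $B_k\sim k$, this bound is $(1-o(1))L_i\tau_i/T^2$. Summing over all chains gives

$$\mathbb E[f(X_T)-f^*]\ge(1-o(1))\frac\Lambda{T^2},$$

uniformly over methods. This completes the proof of Theorem 4.3. □

### C.4 Strongly convex case

Take $\nu_i=\mu_i$ from (8). Fix $0<\varrho<\rho$, and let $\xi_s$ be proportional to $\varrho^s$ with $|\xi|=1$. Along a chain of term $i$, successive entries of $\xi$ have ratio $\vartheta=\varrho^{\tau_i}<\theta$, where $\theta=\theta_i$.

Put $B=1/(1-\theta)$ and $h_k=B\nu\xi_k$. By (8), $P_k=\nu B^2\xi_k/L$. Divide (16) by $\nu^2B^2\xi_k^2/L$. The left side becomes $(B-1)^2/B=B\theta^2$. With $m=l-k$, the right side is at most

$$\sum_{j=1}^{m-1}\vartheta^{2j}+B\vartheta^{2m}.$$

This expression is nonincreasing in $m$, because $B(1-\vartheta^2)\ge1+\theta>1$. It is therefore at most $B\vartheta^2<B\theta^2$, and (16) holds.

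Since $\sum_i\nabla F_i(\xi)=-\mu\xi$, the minimizer $x^*$ has the entries $\xi_s$ at the indices $j_s$ and vanishes elsewhere. By Lemma C.2,

$$\mathbb E|X_T-x^*|\ge(1-\varepsilon)\left(\sqrt{\frac{\varrho^{2T}-\varrho^{2M}}{1-\varrho^{2M}}}-\varepsilon\sqrt M\right).$$

Let $\varepsilon\to0$, then $M\to\infty$, and then $\varrho\to\rho$. This gives $\mathcal R_T^\mu\ge\rho^T$ and completes the proof of Theorem 4.4. □
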